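# Wide Deep ReLU Networks Trained to Interpolation Attain the Minimax Exponent for Off-Policy Evaluation under Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze fitted Q-evaluation (FQE) with a deep ReLU network of polynomial width, trained by gradient descent until it interpolates the noisy Bellman targets. Every iteration reuses the same $n$ independent transitions, with no regularization or clipping. States and actions are continuous, of total dimension $d$. We assume that the initial law, the transitions and the target policy have bounded densities, and that the sampling density is bounded above and below.

For every discount factor below one, we prove that the iteration is stable with high probability once $n$ is large enough. If the Q-function is $\beta$-Hölder, the error in the policy value is of order $n^{-\beta/d}+n^{-1/2}$, and the exponent of this rate is minimax optimal. The method does not use $\beta$, and the proof needs neither Bellman completeness nor a smooth density ratio. Regularity of the transitions affects only the sample size from which the bound holds. We also show that, for $\beta\le d/2$, any FQE-type method attaining this rate must estimate the Q-function inconsistently in the worst case.

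## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a policy from transitions collected under other policies. FQE does so by repeatedly regressing Bellman targets on state-action pairs, usually with a neural network.

*On Non-Asymptotic Bounds for Off-Policy Evaluation with Deep ReLU Networks* (Anonymous, 2020) states the rate $n^{-\beta/(d+2\beta)}\log n$ for this method. Its network has a size tuned to $\beta$ and much smaller than $n$, and each nonconvex regression is assumed to be solved exactly. The paper leaves the optimization error as an open direction.

Gradient descent is known to solve such regressions when the network is wide enough to interpolate. This creates two statistical obstacles. In fixed dimension, the resulting interpolants are inconsistent (Rakhlin and Zhai, 2019; Haas et al., 2023). FQE also feeds each fit into the next targets, so the fitted noise could be amplified until the iteration diverges.

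We show that neither obstacle harms the value estimate when actions are continuous and densities are bounded. If $Q^\pi$ is $\beta$-Hölder and $n$ is large enough, then at any fixed confidence level

$$|v_K-v^\pi|\lesssim \frac{1}{1-\gamma}\left(n^{-\beta/d}+n^{-1/2}\right).$$

This bound applies to the network that gradient descent returns after polynomially many steps. It improves on $n^{-\beta/(d+2\beta)}$ by a power of $n$ for every $\beta$ and $d$, and it is parametric for $\beta\ge d/2$.

Interpolation makes the bias very small, at the cost of noise that does not vanish. Each Bellman target integrates the previous fit over the next action, which averages that noise out. The main work is to prove this when all iterations share the same data. We also prove that the overfitting cannot be avoided: a method whose Q-function converges at the regression rate cannot, uniformly, have a faster plug-in value.

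**Outline.** Section 2 gives the setting and earlier work. Section 3 states the algorithm, three propositions leading to Theorem 1, and two lower bounds. Section 4 discusses limitations. Proofs are in the appendices.

## 2 Background and Related Literature

### 2.1 Off-Policy Evaluation Problem

Let $\mathcal S=[0,1]^{d_S}$ and $\mathcal A=[0,1]^{d_A}$ with $d_S,d_A\ge1$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $d=d_S+d_A$. We observe i.i.d. triples $(x_i,r_i,s_i')_{i\le n}$, where $x_i\sim\mu$, $s_i'\sim P(\cdot|x_i)$ and $\mathbb E[r_i|x_i]=r(x_i)$. The target policy $\pi$, the initial state-action law $\rho$ and the discount $\gamma\in[0,1)$ are known. Define

$$\nu_s=\delta_s\otimes\pi(\cdot|s),\qquad P^\pi(x,\cdot)=\int\nu_s\,P(ds|x).$$

The Q-function is the bounded solution of $Q^\pi=T^\pi Q^\pi:=r+\gamma P^\pi Q^\pi$. The goal is to estimate $v^\pi=\int Q^\pi d\rho$.

**Additional notation.** Put $H=(1-\gamma)^{-1}$, $h=n^{-1/d}$ and $\nu f=\int f\,d\nu$. For functions, $\|\cdot\|_p$ is the Lebesgue $L^p$ norm. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Constants $C,c$, and those hidden in $\lesssim$, depend only on $d$ and on the parameters $b,\beta,L$ below.

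### 2.2 Related Literature

Nguyen-Tang et al. (2022) and Ji et al. (2023) extend the analysis of neural FQE to Besov classes and manifolds. They assume exact empirical risk minimization and obtain rates no faster than those of regression. Zhang et al. (2022) obtain root-$n$ rates for parametric models.

The closest statistical result is that of Wang, Qi and Wong (2024), for tuned linear sieves with a finite horizon and finitely many actions. They assume completeness and bounded densities. Without a smooth density ratio, they obtain $n^{-1/2}$ for $\beta>d$ and $n^{-\beta/(2d)}\log n$ for $d/2<\beta\le d$, where $d$ is their state dimension. Li and Jiang (2026) and van der Laan and Kallus (2026) avoid completeness by learning weights. Jain, Braun and Imaizumi (2026) correct gradient-trained reward models in high-dimensional one-step problems.

Xiao et al. (2022) and Che et al. (2024) study overparameterized linear value estimation. Their general convergence results assume a norm bound on the matrix that we call $M$. Che et al. verify this bound for expected updates and suitably treated trajectories, where the successors are themselves training points. Here the successors are new points, and we derive stability from the sampling model. Perdomo et al. (2023) explain why linear FQE needs such a stability property.

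Nearest-neighbour matching is an earlier example of an inconsistent fit with an accurate average (Abadie and Imbens, 2006). Our proofs use several existing ideas:

- bounds for Sobolev functions with scattered zeros (Narcowich et al., 2005), localized as in Krieg and Sonnleitner (2024);
- the bump interpolants of Rakhlin and Zhai (2019);
- control of a spectral radius through the characteristic polynomial (Bordenave et al., 2022);
- the perturbation analysis of wide networks (Allen-Zhu et al., 2019; Arora et al., 2019).

Our lower bounds adapt known techniques. Theorem 2 uses moment matching (Lepski et al., 1999); see Aronow and Lopatto (2026) for related effects of rough designs. Theorem 3 is in the spirit of Bickel and Ritov (2003) and Derumigny and Schmidt-Hieber (2023).

### 2.3 Deep ReLU Networks

Fix $L\ge2$ hidden layers of width $m$. With $g^0=\tilde x=(x,1)/\sqrt{d+1}$, set

$$z^l=A_lg^{l-1},\qquad g^l=\sqrt{2/m}\,\max(z^l,0),\qquad \Phi(\theta,x)=A_{L+1}g^L .$$

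The parameter $\theta=(A_1,\dots,A_{L+1})$ is initialized at $\theta_0$, which has independent $N(0,1)$ entries. We use the centred output $f_\theta=\Phi(\theta,\cdot)-\Phi(\theta_0,\cdot)$. Gradients are computed by backpropagation, with the ReLU derivative set to zero at zero.

Let $\Theta(x,x')$ be the neural tangent kernel, that is, the infinite-width limit of $\langle\nabla\Phi(\theta_0,x),\nabla\Phi(\theta_0,x')\rangle$. Let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathcal X$.

### 2.4 Regularity

The Hölder norm $\|f\|_{C^\beta}$ bounds all derivatives up to order $\lceil\beta\rceil-1$ and the Hölder seminorms of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. For the transitions, define

$$\varpi(t)=t^{-d}\iint_{|x-x'|\le t}\|P(\cdot|x)-P(\cdot|x')\|_1\,dx\,dx' .$$

Translations are continuous in $L^1$, so $\varpi(t)\to0$ as $t\to0$ for every transition kernel with a density.

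## 3 Fitted Q-Evaluation with Interpolating ReLU Networks

### 3.1 Algorithm

**Algorithm 1.** Start with $\theta=\theta_0$ and $Q_0=0$. For $k=1,\dots,K$:

1. Set $y_i=r_i+\gamma\int Q_{k-1}(s_i',a)\,\pi(da|s_i')$ for all $i$.
2. From the current $\theta$, take $T$ gradient steps of size $\eta=1/(L+1)$ on $\frac1{2n}\sum_i(f_\theta(x_i)-y_i)^2$, updating all layers.
3. Set $Q_k=f_\theta$.

Output $v_K=\int Q_K\,d\rho$.

### 3.2 Finite-Sample Error Bound

**Assumption 1 (Bounded densities).** The density of $\mu$ lies in $[1/b,b]$. The laws $\rho$, $P(\cdot|x)$ and $\pi(\cdot|s)$ have densities at most $b$, for all $x$ and $s$.

This is stronger than concentrability for the target policy, but none of the densities has to be continuous.

**Assumption 2 (Smooth Q-function).** For some $\beta>0$, $\|Q^\pi\|_{C^\beta}\le1$. Also $|r_i|\le1$.

The bound $1$ fixes the unit of reward. For $\delta\in(0,1)$ we use the sample size condition

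$$n\ge(2H/\delta)^C,\qquad \varpi\big(n^{-1/(4d)}\big)\le c\,(\delta/H)^2. \tag{1}$$

Every MDP satisfying Assumption 1 meets (1) for all large $n$.

Under Assumption 1, the completeness assumption of Anonymous (2020), with $V_{\max}=1$, is stronger than Assumption 2. It places $T^\pi f$ in a Hölder ball for every network with $|f|\le1$. By bounded almost-everywhere approximation, the same then holds for every measurable $|f|\le1$. This gives Assumption 2 and also $\gamma\varpi(t)\lesssim t^{\min(\beta,1)}$. In that case (1) holds once $n$ exceeds a polynomial in $H/(\gamma\delta)$.

We first study the infinite-width iteration. Let $Rf=(f(x_i))_{i\le n}$, and let $Sy$ be the interpolant of $y\in\mathbb R^n$ with least $\mathcal H$-norm. For a signed measure $\nu$, define $w^\nu\in\mathbb R^n$ by $\nu Sy=\langle w^\nu,y\rangle$. Let $M$ be the matrix whose $i$th row is $w^{\nu}$ for $\nu=\nu_{s_i'}$. With $\mathbf r=(r_i)$, the infinite-width targets are

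$$\hat y^0=0,\qquad \hat y^k=\mathbf r+\gamma M\hat y^{k-1}.$$

**Proposition 1 (Stability).** *Under Assumption 1 and (1), with probability at least $1-\delta$,*

$$\|(\gamma M)^k\|\le n\,e^{-k/(2H)}\qquad\text{for all }k\ge0 .$$

Since $M$ does not depend on $\gamma$, its spectral radius is at most $1+o_P(1)$ in every MDP satisfying Assumption 1. The proof uses the fact that $\det(I-zM)$ is affine in each row. Given the $x_i$, the rows are independent, so the determinant handles data reuse in all iterations at once.

**Proposition 2 (Statistical error).** *Under Assumptions 1 and 2 and (1), with probability at least $1-\delta$, for all $K\ge CH\log n$,*

$$|\rho S\hat y^K-v^\pi|\le CH\delta^{-3/2}\big(n^{-\beta/d}+n^{-1/2}\big).$$

**Proposition 3 (Optimization error).** *Let $n\ge C$. Fix data with $|r_i|\le1$, $\min_{i\ne j}|x_i-x_j|\ge n^{-2}$ and $\sum_{k\ge0}\|(\gamma M)^k\|\le n^2$. Let $T\ge n^4$ and $m\ge(nKT)^C$. With probability at least $1-1/n$ over $\theta_0$, we have $|v_K-\rho S\hat y^K|\le1/n$, and every regression ends with all residuals at most $1/n$.*

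**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (1) hold. Run Algorithm 1 with $K\ge CH\log n$, $T\ge n^4$ and $m\ge(nKT)^C$. With probability at least $1-\delta$, every $Q_k$ with $1\le k\le K$ fits all its targets to within $1/n$, and*

$$|v_K-v^\pi|\le\frac{C\delta^{-3/2}}{1-\gamma}\left(n^{-\beta/d}+n^{-1/2}\right).$$

*The requirements on $K,T,m$ do not depend on $\beta$.*

*Proof.* Two sample points lie within distance $n^{-2}$ with probability at most $Cn^{2-2d}\le Cn^{-2}$. Proposition 1 gives $\sum_k\|(\gamma M)^k\|\le3Hn\le n^2$. Combine Propositions 2 and 3 and rescale $\delta$. □

### 3.3 Lower Bounds

Fix $\gamma$. Let $\mathfrak M$ be the class of instances that satisfy Assumptions 1 and 2 with $b=4$, whose transition law does not depend on $x$, and whose initial action is drawn from $\pi$. On this class $\varpi=0$, so Theorem 1 holds uniformly. These instances are also Bellman complete, in the sense that $T^\pi f$ always differs from $Q^\pi$ by a constant.

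**Theorem 2 (The exponent is optimal).** *For each $\iota>0$ there is $c_\iota>0$ with the following property. For large $n$, every estimator of $v^\pi$ has error at least $c_\iota(n^{-\beta/d-\iota}+n^{-1/2})$ with probability at least $1/4$ on some instance in $\mathfrak M$.*

Say that an estimator $\hat Q$ is *of FQE type* if it depends only on the data, the laws $\pi(\cdot|s_i')$ and independent randomness. Any function class, penalty and optimizer is allowed. Methods that use $\rho$ during fitting are excluded.

**Theorem 3 (Overfitting is necessary).** *Let $\hat Q$ be of FQE type and let $n^{-1/2}\le\varepsilon_v\le c$. Suppose that, on every instance in $\mathfrak M$, each of the bounds $|\rho\hat Q-v^\pi|\le\varepsilon_v$ and $\|\hat Q-Q^\pi\|_2\le\varepsilon_Q$ holds with probability at least $0.9$. Then*

$$(\varepsilon_Q+\varepsilon_v)^2\,\varepsilon_v^{d/\beta}\ge c/n .$$

For $\beta\le d/2$, the rate of Theorem 1 therefore forces $\varepsilon_Q$ to stay bounded away from zero. Conversely, $\varepsilon_Q\lesssim n^{-\beta/(d+2\beta)}$ forces $\varepsilon_v\gtrsim n^{-\beta/(d+2\beta)}$. Up to logarithms, the rate of Anonymous (2020) is thus the best available to an FQE-type method that estimates $Q^\pi$ at the regression rate.

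## 4 Discussion

Under bounded densities, training a wide ReLU network to interpolation solves the optimization problem in FQE and attains the optimal exponent for the policy value. Tuning the fit for accuracy of the Q-function gives a polynomially worse plug-in value in the worst case.

The networks here are in the kernel regime, so the result says nothing about feature learning. We have not optimized the polynomial requirements or the dependence on $\delta$. The proof also relies on integrating the next action against a density. It does not cover finite action spaces, deterministic policies or a single sampled next action.

## Appendix A. Proofs

Write $X=(x_1,\dots,x_n)$ and $\tau=(d+1)/2$. The lemmas are in Appendix B. In A.1 and A.2 we intersect a bounded number of events, each failing with probability at most $\delta$, and rescale $\delta$ at the end.

### A.1. Proof of Proposition 1

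Put $\bar M=\mathbb E[M|X]=RP^\pi S$ and $Z=M-\bar M$. Let $\gamma_1=(1+\gamma)/2$ and $\gamma_2=(3+\gamma)/4$.

**Step 1: The resolvent of $\bar M$.** Let $t=h^{1/4}$. Choose a smooth nonnegative partition of unity $(\psi_l)$ on $\mathcal X$ with $O(t^{-d})$ members. We take each member to have support of diameter at most $t$, with $\int\psi_l\gtrsim t^d$ and $\|\psi_l\|_{\mathcal H}\lesssim t^{-1/2}$. Define

$$P_l=\frac{\int\psi_l(x)P^\pi(x,\cdot)\,dx}{\int\psi_l},\qquad \tilde P(x,\cdot)=\sum_l\psi_l(x)P_l .$$

The Markov kernels $\tilde P^k$, $k\ge1$, have densities at most $b^2$, and $\int\|P^\pi(x,\cdot)-\tilde P(x,\cdot)\|_1dx\lesssim\varpi(t)$. Apply Lemma 5 to row $i$ of each matrix below, conditionally on $x_i$. This gives

$$\mathbb E\|R\tilde P^kS\|_F^2\lesssim1,\qquad \mathbb E\|R(P^\pi-\tilde P)S\|_F^2\lesssim\varpi(t).$$

Let

$$V(z)=I+\sum_{k\ge1}z^kR\tilde P^kS,\qquad U=1+\sum_{k\ge1}\gamma_2^k\|R\tilde P^kS\|_F .$$

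Then $\|V(z)\|\le U$ for complex $|z|\le\gamma_2$, and $\mathbb EU^2\lesssim H^2$. Multiplying out,

$$(I-z\bar M)V(z)=I+zR\tilde P(I-SR)\sum_{k\ge1}z^k\tilde P^kS-zR(P^\pi-\tilde P)S\,V(z). \tag{2}$$

By Cauchy–Schwarz, the supremum over $z$ of the norm of the last term has expectation $\lesssim H\varpi(t)^{1/2}$.

For the middle term, note that $\tilde P^kSy=\sum_l\psi_l\langle w^{P_l\tilde P^{k-1}},y\rangle$. The function $(I-SR)\psi_l$ vanishes on $X$ and has $\mathcal H$-norm at most $\|\psi_l\|_{\mathcal H}$. Lemma 3(a) gives

$$|R\tilde P(I-SR)\psi_l|\lesssim\sqrt n\,t^{-1/2}\Big(\int\ell_X^{d+1}\Big)^{1/2}.$$

By Lemmas 3(b) and 5 and Cauchy–Schwarz, the supremum of the norm of the middle term has expectation $\lesssim Ht^{-d-1/2}h^\tau\le Hn^{-1/4}$.

By (1) and Markov's inequality, with probability at least $1-\delta$ the right side of (2) is within $1/2$ of $I$ and $U\lesssim H\delta^{-1/2}$. On this event,

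$$G(z):=(I-z\bar M)^{-1}\ \text{ exists and }\ \|G(z)\|\lesssim H\delta^{-1/2}\qquad(|z|\le\gamma_2). \tag{3}$$

**Step 2: The noise in the rows.** Given $X$, the rows of $Z$ are independent and centred. For $v\in\mathbb C^n$,

$$\mathbb E\big[|(Zv)_i|^2\,\big|\,X\big]\le v^*\Sigma_0v,\qquad \Sigma_0=b\int w^{\nu_s}(w^{\nu_s})^\top ds .$$

Each $\nu_s$ gives a cube of side $\ell$ mass at most $b\ell^{d_A}$. Lemma 5 therefore yields $\mathbb E\operatorname{tr}\Sigma_0\lesssim h^{d_A}\le h$. This is where continuous actions are used. Fix $X$ for which (3) holds and $\operatorname{tr}\Sigma_0\lesssim h/\delta$.

**Step 3: The determinant.** Put $N(z)=zZG(z)$ and $D(z)=\det(I-N(z))$, so that

$$I-zM=(I-N(z))(I-z\bar M).$$

Lemma 6 applies to $N(z)$ with $\Sigma=G(z)^*\Sigma_0G(z)$. Its trace is $\lesssim H^2h/\delta^2$, which is below $1/8$ by (1). Since $D$ is analytic near $\{|z|\le\gamma_2\}$, Cauchy's formula on $|z|=\gamma_2$ gives

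$$\mathbb E\Big[\sup_{|z|\le\gamma_1}|D(z)-1|\,\Big|\,X\Big]\lesssim H^2h^{1/2}/\delta .$$

By (1), with conditional probability at least $1-\delta$,

$$|D(z)|\ge\tfrac12,\qquad (I-zM)^{-1}=\frac{G(z)\operatorname{adj}(I-N(z))}{D(z)}\qquad(|z|\le\gamma_1). \tag{4}$$

By Lemma 6(b), the average of $\|\operatorname{adj}(I-N(z))\|_F$ over $|z|=\gamma_1$ is $\lesssim\sqrt n/\delta$ with conditional probability at least $1-\delta$. The Taylor coefficients of $(I-zM)^{-1}$ are the powers $M^k$, so

$$\|M^k\|\le CH\delta^{-3/2}\sqrt n\,\gamma_1^{-k}\le n\gamma_1^{-k}.$$

Finally, $\gamma/\gamma_1\le1-1/(2H)$. □

### A.2. Proof of Proposition 2

Replacing $\beta$ by $\min(\beta,d/2)$ changes only constants, so assume $\beta\le d/2$. Write $G=G(\gamma)$, $w=w^\rho$ and $q=RQ^\pi$. We work on the events of A.1. By Lemmas 4 and 5 we may also fix $X$ such that

$$|w|\lesssim(n\delta)^{-1/2},\qquad \|Sq-Q^\pi\|_1\lesssim h^\beta\delta^{-1/2},\qquad \Lambda\lesssim\delta^{-1/3}\log n .$$

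**Step 1: The bias.** Let $\bar y=GRr$ and $e=\bar y-q$. The Bellman equation gives

$$e=\bar\xi+\gamma RP^\pi Se,\qquad \bar\xi=\gamma RP^\pi(Sq-Q^\pi). \tag{5}$$

We have $|\bar\xi|_\infty\lesssim h^\beta\delta^{-1/2}$ and $e=G\bar\xi$, so $|e|/\sqrt n\lesssim Hh^\beta/\delta$. Hence

$$|\rho S\bar y-v^\pi|\le b\|Sq-Q^\pi\|_1+|w||e|\lesssim H\delta^{-3/2}h^\beta .$$

**Step 2: The function $S\bar y$ is bounded in $L^2$.** Equation (5) and Lemma 4(b) give

$$|e|_\infty\le|\bar\xi|_\infty+C\Lambda\,(|e|/\sqrt n)^{1/3}\,|e|_\infty^{2/3}.$$

It follows that $|e|_\infty\lesssim\Lambda^3Hh^\beta/\delta$. By Lemma 4(b) and (c), $\|S\bar y-Q^\pi\|_2\lesssim\Lambda^4Hh^\beta/\delta$. This is at most $1$ by (1), so $\|S\bar y\|_2\le2$.

**Step 3: The noise.** Let $\hat y=(I-\gamma M)^{-1}\mathbf r$ and $\xi=\mathbf r-Rr+\gamma Z\bar y$. Then $\hat y-\bar y=(I-\gamma M)^{-1}\xi$.

Given $X$, the variable $\xi_i$ is centred and depends only on $(r_i,s_i')$. Its variance is at most $2+2b^2\|S\bar y\|_2^2\lesssim1$. Apply (4) and Lemma 6(b) with $\omega=G^\top w$. Outside a further event of conditional probability $\delta$,

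$$|w^\top(\hat y-\bar y)|\le2\,|\omega^\top\operatorname{adj}(I-N(\gamma))\xi|\lesssim\delta^{-1/2}|\omega|\lesssim H\delta^{-3/2}n^{-1/2}.$$

**Step 4: Finite $K$.** We have $\hat y^K-\hat y=-(\gamma M)^K\hat y$ and $|\hat y|\le n^{5/2}$. By Proposition 1, this contributes at most $1/n$ when $K\ge10H\log n$. □

### A.3. Proof of Proposition 3

Let $\Gamma=(\Theta(x_i,x_j))_{i,j}$. Since $y^\top\Gamma^{-1}y=\|Sy\|_{\mathcal H}^2$ and $\Theta(x,x)\le L+1$, Lemma 4(a) gives

$$cn^{-2}I\preceq\Gamma\preceq(L+1)nI,\qquad \|Sy\|_\infty\le n^2|y|_\infty .$$

Set $\varrho=CKTn^3$. Call $x$ *typical* if the second bound of Lemma 7 holds at $x$ and

$$|\langle\nabla\Phi(\theta_0,x),\nabla\Phi(\theta_0,x_j)\rangle-\Theta(x,x_j)|\le(L+1)m^{-1/7}\qquad\text{for all }j .$$

By Lemmas 1(b) and 7, a fixed $x$ is atypical with probability at most $Cn/m$.

Let $\mathcal V$ consist of the $2n+1$ measures $\delta_{x_i}$, $\nu_{s_i'}$ and $\rho$. By Fubini's theorem and Markov's inequality, with probability at least $1-Cn^2m^{-1/2}$ each of them gives the atypical set mass at most $m^{-1/2}$. In particular, every $x_i$ is typical. We also assume the first bound of Lemma 7. Together these events have probability at least $1-1/n$.

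Consider a gradient step $\theta\to\theta'$ inside the ball $|\theta-\theta_0|\le\varrho$, with residual $e=y-Rf_\theta$. Integrating the gradient along the step gives, for every $\nu\in\mathcal V$,

$$\Big|\nu(f_{\theta'}-f_\theta)-\frac\eta n\,\nu S\Gamma e\Big|\lesssim\varrho\, m^{-1/7}|e| . \tag{6}$$

We prove by induction that every residual satisfies $|e|\le n^3$. As long as this holds, each step has length at most $Cn^3$, so the parameters remain in the ball. The errors in (6) then sum to at most $CKTn^3\varrho m^{-1/7}\le n^{-30}$.

Let $\alpha$ be $\eta/n$ times the sum of the residuals used so far. Summing (6) gives $|\nu f_\theta-\nu S\Gamma\alpha|\le n^{-30}$. The point masses in $\mathcal V$ give $|Rf_\theta-\Gamma\alpha|_\infty\le n^{-30}$. Therefore

$$|\nu f_\theta-\nu SRf_\theta|\le2n^{-28}\qquad(\nu\in\mathcal V). \tag{7}$$

Within one regression, (6) shows that the residual after $t$ steps has norm at most

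$$(1-cn^{-3})^t|e_{\rm start}|+n^{-29}.$$

At $t=T\ge n^4$ this is at most $n^{-20}$. By (7), the vectors $u^k=RQ_k$ then satisfy $|u^k-\mathbf r-\gamma Mu^{k-1}|\le2n^{-20}$. The assumed bound on the powers of $\gamma M$ gives $|u^k-\hat y^k|\le2n^{-18}$.

The next regression thus starts with a residual within distance $1$ of $\hat y^{k+1}-\hat y^k=(\gamma M)^k\mathbf r$, whose norm is at most $n^{5/2}$. The first regression starts with residual $\mathbf r$. This closes the induction. Taking $\nu=\rho$ in (7) completes the proof. □

### A.4. Proof of Theorem 2

Split $\mathcal S$ into halves $\mathcal S_0,\mathcal S_1$ along its first coordinate. The initial state is uniform on $\mathcal S_0$, and every next state is uniform on $\mathcal S_1$. Rewards are $\pm1$, with mean $r$ supported in $\mathcal S_0\times\mathcal A$. Then $Q^\pi=r$ for every $\pi$.

Tile $\mathcal S_0\times\mathcal A$ by $k$ congruent cubes. Let $\phi_j$ be a rescaled copy of a fixed nonzero smooth function $\phi$ with $|\phi|\le1$, supported inside cube $j$. For $\sigma\in\{\pm1\}^k$ set

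$$r_\sigma=\alpha\sum_j\sigma_j\phi_j,\qquad \alpha=ck^{-\beta/d}. \tag{8}$$

For small $c$, Assumption 2 holds.

Take $\phi\ge0$, $\pi$ uniform and $k\asymp n^{1+\iota d/\beta}$. Pair cube $j$ with its translate in $\mathcal S_1\times\mathcal A$. Give $\mu$ density $u_j$ on cube $j$ and $2-u_j$ on its partner.

Fix an integer $D>\beta/(\iota d)$. In $L^2[1/2,3/2]$, let $\psi$ be the component of the constant $1$ orthogonal to $u,\dots,u^D$, multiplied by a positive constant so that $|\psi|\le1$. Then $\int\psi>0$. Define two priors under which the pairs $(u_j,\sigma_j)$ are i.i.d., $u_j$ is uniform on $[1/2,3/2]$, and $\mathbb E[\sigma_j|u_j]=\pm\psi(u_j)$.

The likelihood factors over the pairs of cubes. If pair $j$ holds at most $D$ observations, the part of its factor that is odd in $\sigma_j$ equals $\sigma_j$ times a polynomial in $u_j$. That polynomial has degree at most $D$ and no constant term, so this part has mean zero under both priors.

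The two mixture densities therefore agree unless some pair holds more than $D$ observations. This has probability at most $n(n/k)^D\to0$. On the other hand, $v^\pi$ is a fixed positive multiple of $\alpha k^{-1}\sum_j\sigma_j$. By the law of large numbers, $v^\pi/\alpha$ converges to opposite nonzero constants under the two priors. This gives the lower bound $c_\iota n^{-\beta/d-\iota}$.

The bound $cn^{-1/2}$ follows from Le Cam's two-point method, applied to a single fixed bump of height $\pm cn^{-1/2}$. □

### A.5. Proof of Theorem 3

Use the construction (8) with $\mu$ uniform. Choose $\phi$ with $\int\phi(s,a)\,da=0$ for all $s$, and write $\|\phi_j\|_2^2=c_0/k$. Choose $k\asymp\varepsilon_v^{-d/\beta}$ so that $2\varepsilon_v\le c_0\alpha\lesssim\varepsilon_v$.

Let $\pi_\sigma$ have density $1+\frac12\sum_j\sigma_j\phi_j$, and let $\rho_\sigma$ be the corresponding initial law. Then

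$$\rho_\sigma f-\rho_{-\sigma}f=2\sum_j\sigma_j\langle f,\phi_j\rangle .$$

All these policies agree on $\mathcal S_1$. Under reward $r_\sigma$, the law of $\hat Q$ is therefore the same for $\pi_\sigma$ and $\pi_{-\sigma}$. Put $a_j=\langle\hat Q,\phi_j\rangle$. Apply the value guarantee for both policies, the $L^2$ guarantee and Bessel's inequality. With probability at least $0.7$,

$$\sum_j\sigma_ja_j\ge c_0\alpha-\varepsilon_v\ge\varepsilon_v,\qquad |a|\lesssim k^{-1/2}(\varepsilon_Q+\varepsilon_v). \tag{9}$$

Now draw $\sigma$ uniformly. Given the data, its coordinates are independent, with means $\bar\sigma_j$. The mutual information between $\sigma_j$ and the data is $\lesssim n\alpha^2/k$, so Pinsker's inequality gives $\mathbb E|\bar\sigma|^2\lesssim n\alpha^2$. By the conditional Chebyshev inequality and Markov's inequality, with probability at least $0.8$,

$$\sum_j\sigma_ja_j\le|a|(|\bar\sigma|+4)\lesssim|a|\sqrt n\,\varepsilon_v .$$

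This event intersects (9). Hence $(\varepsilon_Q+\varepsilon_v)^2\gtrsim k/n$. □

## Appendix B. Supporting Lemmas

**Lemma 1 (Known facts about the kernel).**

*(a) $\mathcal H$ is the Sobolev space $W^{\tau,2}(\mathcal X)$, $\tau=(d+1)/2$, with an equivalent norm.*

*(b) (Arora et al., 2019, Theorem 3.1.) Fix $x,x'$ and let $m\ge C\epsilon^{-4}\log(L/\delta)$. With probability at least $1-\delta$, the inner product $\langle\nabla\Phi(\theta_0,x),\nabla\Phi(\theta_0,x')\rangle$ is within $(L+1)\epsilon$ of $\Theta(x,x')$.*

For (a), Corollary 3 of Bietti and Bach (2021) shows that, with at least two hidden layers, the degree-$k$ eigenvalue of the tangent kernel on $\mathbb S^d$ has exact order $k^{-(d+1)}$ for large $k$ of either parity. The kernel is a power series in the inner product with nonnegative coefficients, so positivity in degree $k+2$ implies positivity in degree $k$. Its Hilbert space is thus $W^{\tau,2}(\mathbb S^d)$. By homogeneity, $\mathcal H$ consists of the functions $|\tilde x|F(\tilde x/|\tilde x|)$ with $F$ in that space. The map $x\mapsto\tilde x/|\tilde x|$ is a smooth chart, which gives (a).

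**Notation.** Let $\mathcal E_D(f)$ be the squared top-order seminorm of $W^{\tau,2}(D)$, in Gagliardo form when $\tau$ is not an integer. It is superadditive in $D$, and dilation by $\ell$ multiplies it by $\ell^{-1}$. We use the embeddings $W^{\tau,2}\subset W^{1,2d}\subset C^{1/2}$.

For a nonempty finite set $Y\subset\mathcal X$, let $\mathcal H_Y$ be the subspace of functions vanishing on $Y$, and put $\Delta_Y(x)=\operatorname{dist}(x,Y)$.

For a dyadic cube $B$ of side $\ell(B)$, let $B^+$ be its concentric triple intersected with $\mathcal X$. Fix a large integer $J=J(d)$. Say that $Y$ *covers* $B$ if each of the $J^d$ congruent subcubes of $B$ meets $Y$.

**Lemma 2 (Functions with zeros).** *Let $f\in\mathcal H_Y$ and let $B$ be a dyadic cube of side $\ell$. Then $\int_Bf^2/\Delta_Y^2\lesssim\ell^{d-1}\|f\|_{\mathcal H}^2$. If $Y$ covers $B$, then*

$$\sup_Bf^2\lesssim\ell\,\mathcal E_B(f),\qquad \int_B f^2/\Delta_Y^2\lesssim\ell^{d-1}\mathcal E_{B^+}(f).$$

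*Proof.* Let $D$ be a box of aspect ratio at most $3$ that meets $Y$. We use the Hardy inequality (see Hajłasz, 1999)

$$\|f/\Delta_{Y\cap D}\|_{L^{2d}(D)}\lesssim\|\nabla f\|_{L^{2d}(D)}. \tag{10}$$

To verify it, apply Morrey's inequality with exponent $3d/2$ on the intersection of $D$ with the cube of half-side $\Delta_{Y\cap D}(x)$ centred at $x$. This bounds $|f(x)/\Delta_{Y\cap D}(x)|^{3d/2}$ by a constant times the maximal function of $|\nabla f|^{3d/2}1_D$. The maximal theorem in $L^{4/3}$ gives (10). Taking $D=\mathcal X$ and applying Hölder's inequality on $B$ proves the first claim.

Now suppose that $Y$ covers $B$, and rescale to $\ell=1$. Let $D$ be $B$ or $B^+$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) gives a polynomial $g$ of degree less than $\tau$ with $\|f-g\|_{W^{\tau,2}(D)}^2\lesssim\mathcal E_D(f)$. Hence $g^2\lesssim\mathcal E_D(f)$ on $Y\cap B$.

Such polynomials satisfy $\sup_B|\nabla g|\lesssim\sup_B|g|$. For large $J$ this implies $\sup_B|g|\le2\max_{Y\cap B}|g|$, and so $\|f\|_{W^{\tau,2}(D)}^2\lesssim\mathcal E_D(f)$. The case $D=B$ gives the supremum bound. The case $D=B^+$ and (10) give the integral bound, because $\Delta_Y=\Delta_{Y\cap B^+}$ on $B$. □

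Starting from $\mathcal X$, split a dyadic cube whenever $Y$ covers all its children. Let $\ell_Y(x)$ be the side of the final cube containing $x$. For $p\in\{d_A,d\}$, call a finite signed measure $\nu$ *$p$-regular* if $|\nu|(B)\le b^2\ell(B)^p$ for all dyadic $B$.

**Lemma 3 (Local mesh size).**

*(a) For $f\in\mathcal H_Y$ and $p$-regular $\nu$,*

$$\Big(\int|f|\,d|\nu|\Big)^2\lesssim\|f\|_{\mathcal H}^2\int\ell_Y^{p+1}d|\nu|,\qquad \|f\|_2^2\lesssim\|\ell_Y\|_\infty^{d+1}\|f\|_{\mathcal H}^2 .$$

*(b) If $Y$ contains at least $n/2$ independent draws from $\mu$, then $\mathbb E\ell_Y(x)^k\le C_kh^k$ for all $x$ and $k>0$. Moreover, $\|\ell_Y\|_\infty\lesssim h(\log n)^{1/d}$ with probability at least $1-1/n$.*

*(c) If $Y$ consists of at most $n$ such draws, then $\mathbb E(h/\Delta_Y(x))^{3/2}\lesssim1$ for all $x$.*

*Proof.* Every final cube is covered or equals $\mathcal X$. Lemma 2 and the Sobolev embedding give $\sum_B\ell(B)^{-1}\sup_Bf^2\lesssim\|f\|_{\mathcal H}^2$. Part (a) follows, using Cauchy–Schwarz for the first bound.

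A given cube of side $\ell$ can be final only if one of $(2J)^d$ specified subcubes is empty. This has probability at most $Ce^{-cn\ell^d}$, and summing over scales and cubes gives (b). Part (c) follows from $\mathbb P(\Delta_Y(x)\le th)\lesssim t^d$ and $d\ge2$. □

**Lemma 4 (Interpolation).** *Let $\Delta_j=\min_{i\ne j}|x_i-x_j|$ and*

$$\Lambda=(1+\|\ell_X\|_\infty/h)^\tau\Big(1+\frac1n\sum_j(h/\Delta_j)^{3/2}\Big)^{1/3}.$$

*Then $\Lambda\lesssim\delta^{-1/3}\log n$ with probability at least $1-\delta-1/n$, and:*

*(a) $\|Sy\|_{\mathcal H}^2\lesssim\sum_jy_j^2/\Delta_j$.*

*(b) $\|Sy\|_2\lesssim\Lambda\,(|y|/\sqrt n)^{1/3}|y|_\infty^{2/3}$.*

*(c) If $\beta\le d/2$ and $\|f\|_{C^\beta}\lesssim1$, then $\mathbb E\|SRf-f\|_1^2\lesssim h^{2\beta}$ and $\|SRf-f\|_2\lesssim\Lambda h^\beta$.*

*Proof.* The bound on $\Lambda$ follows from Lemma 3. Take a smooth $\phi$ with $0\le\phi\le1=\phi(0)$, supported in the ball of radius $1/3$. The function

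$$\phi_y=\sum_jy_j\,\phi((\cdot-x_j)/\Delta_j)$$

interpolates $y$, and its summands have disjoint supports. At most two summands contribute to each difference in the Gagliardo seminorm. Scaling therefore gives $\|\phi_y\|_{\mathcal H}^2\lesssim\sum_jy_j^2/\Delta_j$, which proves (a).

The difference $\phi_y-Sy$ lies in $\mathcal H_X$ and has norm at most $\|\phi_y\|_{\mathcal H}$. Also $\Delta_j\lesssim\|\ell_X\|_\infty$, since each final cube contains at least two sample points. Lemma 3(a) gives

$$\|Sy\|_2^2\lesssim\|\ell_X\|_\infty^{d+1}\sum_j\frac{y_j^2}{\Delta_j},\qquad \|Sy\|_1^2\lesssim|y|_\infty^2\Big(1+\int\ell_X^{d+1}\cdot\sum_j\frac1{\Delta_j}\Big).$$

Hölder's inequality with exponents $3$ and $3/2$ turns the first bound into (b). Together with Lemma 3(b) and (c), it also shows that the last bracket has bounded expectation.

For (c), mollify an extension of $f$ at scale $h$ with a kernel of sufficiently high order. This gives $f=f_1+f_2$ with $\|f_1\|_{\mathcal H}\lesssim h^{\beta-\tau}$ and $\|f_2\|_\infty\lesssim h^\beta$. Apply Lemma 3 to $f_1-SRf_1$, and the two displayed bounds to $y=Rf_2$. □

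**Lemma 5 (Quadrature weights).** *Let $n\ge C$, let $x_1$ be fixed, and let $x_2,\dots,x_n$ be independent draws from $\mu$. For every deterministic $p$-regular $\nu$,*

$$\mathbb E|w^\nu|^2\lesssim|\nu|(\mathcal X)\,h^p .$$

*Proof.* Let $g\in\mathcal H$ represent $f\mapsto\nu f$. Let $u_Y$ and $k_Y(\cdot,x)$ be the projections of $g$ and $\Theta(\cdot,x)$ onto $\mathcal H_Y$. The weights for the node set $Y$ satisfy $g-u_Y=\sum_{y\in Y}w_y(Y)\Theta(\cdot,y)$. For $Y\subset Y'$, projecting this identity for $Y'$ onto $\mathcal H_Y$ gives

$$u_Y=u_{Y'}+\sum_{y\in Y'\setminus Y}w_y(Y')\,k_Y(\cdot,y). \tag{11}$$

The number $k_Y(x,x)=\|k_Y(\cdot,x)\|_{\mathcal H}^2$ is the supremum of $f(x)^2$ over the unit ball of $\mathcal H_Y$. It has exact order $\Delta_Y(x)$. The upper bound is the $C^{1/2}$ embedding, and the lower bound comes from a single bump. Evaluating (11) at a single added node $x$ gives

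$$|w_x(Y\cup\{x\})|=\frac{|u_Y(x)|}{k_Y(x,x)}\asymp\frac{|u_Y(x)|}{\Delta_Y(x)}. \tag{12}$$

Put $a=|\nu|(\mathcal X)h^p$. If $Y$ contains at least $n/2$ independent draws, Lemma 3 and Minkowski's inequality give

$$(\mathbb E\|u_Y\|_{\mathcal H}^6)^{1/3}\lesssim ah. \tag{13}$$

**Step 1: The fixed node.** For $Y=\{x_2,\dots,x_n\}$, (12) gives $w_{x_1}^2\lesssim\|u_Y\|_{\mathcal H}^2/\Delta_Y(x_1)$. By (13), Lemma 3(c) and Hölder's inequality, $\mathbb Ew_{x_1}^2\lesssim a$.

For the other nodes, let $Y_j$ consist of $x_1$ and $j$ independent draws. Tile $\mathcal X$ by dyadic cubes $B$ with side in $(h/2,h]$, and put $I_B(Y)=\int_Bu_Y^2/\Delta_Y^2$. By (12) and exchangeability, it remains to prove

$$\mathbb E\sum_BI_B(Y_{n-2})\lesssim a/n. \tag{14}$$

**Step 2: Cubes with enough points.** For $j\ge n/2$, Lemma 2, bounded overlap of the sets $B^+$ and (13) give

$$\mathbb E\sum_B1\{Y_j\text{ covers }B\}\,I_B(Y_j)\lesssim h^{d-1}\cdot ah=a/n. \tag{15}$$

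Cut each of the $J^d$ subcubes of $B$ into two equal *cells*. Call $B$ *full* if every cell contains a node other than $x_1$. A full cube remains covered after any one node is deleted. Define

$$F_B(Y)=1\{B\text{ is full}\}\Big(h^{d-1}\mathcal E_{B^+}(u_Y)+h^d\sum_{y\in Y\cap B,\ y\ne x_1}w_y(Y)^2\Big).$$

For $n-2\le j\le2n$,

$$\mathbb E\sum_BF_B(Y_j)\lesssim a/n. \tag{16}$$

Indeed, (13) bounds the first term. By exchangeability and (12), the second is at most $Cjh^d$ times the left side of (15) for $Y_{j-1}$.

**Step 3: Filling a cube.** Fix $B$ and let $Y=Y_{n-2}$. Call a cell empty if it contains no node other than $x_1$. Form $Y'$ by adding to each empty cell of $B$ an independent point drawn from $\mu$ conditioned on that cell. We claim that

$$I_B(Y)\lesssim F_B(Y'). \tag{17}$$

Use (11), whose sum has at most $2J^d$ terms. Since $\Delta_Y\ge\Delta_{Y'}$, Lemma 2 bounds the contribution of $u_{Y'}$ by $Ch^{d-1}\mathcal E_{B^+}(u_{Y'})$. It is then enough to show

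$$\int_Bk_Y(\cdot,y)^2/\Delta_Y^2\lesssim h^d\qquad(y\in B).$$

If $\Delta_Y(y)\ge2\sqrt d\,h$, then for $x\in B$ we have $k_Y(x,y)^2\lesssim\Delta_Y(x)\Delta_Y(y)\lesssim\Delta_Y(x)^2$. Otherwise $\|k_Y(\cdot,y)\|_{\mathcal H}^2\lesssim h$, and the first claim of Lemma 2 applies. This proves (17).

**Step 4: Filling changes the law by a bounded factor.** Let $\mathcal C$ be a set of $k$ cells of $B$, and put $j=n-2$. Let $E$ be the event that $Y_{j+k}$ has exactly one random node in each cell of $\mathcal C$. Counting the possible labels of these nodes gives

$$\mathbb E\big[F_B(Y')\,1\{\mathcal C\text{ is the set of empty cells of }Y\}\big]=\frac{\mathbb E[F_B(Y_{j+k})1_E]}{(j+1)\cdots(j+k)\prod_{D\in\mathcal C}\mu(D)}.$$

The denominator is bounded below, because $\mu(D)\gtrsim1/n$ and $k\le2J^d$. There are boundedly many sets $\mathcal C$, so

$$\mathbb EF_B(Y')\lesssim\sum_{k=0}^{2J^d}\mathbb EF_B(Y_{n-2+k}).$$

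Summing over $B$ and using (16) and (17) proves (14). □

**Lemma 6 (Determinants with independent rows).** *Let $N$ be a complex $n\times n$ matrix with independent centred rows. Suppose that $\mathbb E|(Nv)_i|^2\le v^*\Sigma v$ for all $i$ and $v$.*

*(a) If $\operatorname{tr}\Sigma\le1/2$, then $\mathbb E|\det(I-N)-1|^2\le2\operatorname{tr}\Sigma$.*

*(b) Suppose that $\operatorname{tr}\Sigma\le1/8$, that the pairs (row $i$, $\xi_i$) are independent, and that each $\xi_i$ is centred with variance at most $\sigma^2$. Then for fixed $\omega$,*

$$\mathbb E|\omega^\top\operatorname{adj}(I-N)\xi|^2\le18\sigma^2|\omega|^2 .$$

*In particular, $\mathbb E\|\operatorname{adj}(I-N)\|_F^2\le18n$.*

*Proof.* (a) Expand $\det(I-N)=\sum_{A\subset\{1,\dots,n\}}(-1)^{|A|}\det N_{AA}$. Distinct terms are orthogonal, since some centred row occurs linearly in one and not in the other.

Given the remaining rows, $\det N_{AA}$ is a linear form in any one row. We may therefore replace the rows one at a time by i.i.d. vectors that attain equality in the covariance bound, without decreasing the second moment. For such rows, expanding both determinants gives second moment $|A|!\det\Sigma_{AA}$. By Hadamard's inequality,

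$$k!\sum_{|A|=k}\det\Sigma_{AA}\le(\operatorname{tr}\Sigma)^k .$$

Sum over $k\ge1$.

(b) Take $t^2=1/(8\sigma^2|\omega|^2)$. Part (a) applies to $N-t\xi\omega^\top$, with a covariance bound of trace at most $2\operatorname{tr}\Sigma+2t^2\sigma^2|\omega|^2\le1/2$. The right side of

$$t\,\omega^\top\operatorname{adj}(I-N)\xi=\det(I-N+t\xi\omega^\top)-\det(I-N)$$

thus has $L^2$ norm at most $3/2$, which gives the first claim. For the second, let $\xi$ consist of signs independent of $N$, and sum over the coordinate vectors $\omega$. □

**Lemma 7 (Gradients near initialization).** *Let $1\le\varrho\le m^{1/7}$. With probability at least $1-C/m$, we have $|\nabla\Phi(\theta,x)|\lesssim1$ for all $x$ and all $|\theta-\theta_0|\le\varrho$. For each fixed $x$, with probability at least $1-C/m$,*

$$\sup_{|\theta-\theta_0|\le\varrho}|\nabla\Phi(\theta,x)-\nabla\Phi(\theta_0,x)|\lesssim\varrho\,m^{-1/7}.$$

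*Proof.* We give the standard argument. Let $D^l=\operatorname{diag}(1\{z^l>0\})$, $\chi^{L+1}=1$ and $\chi^l=\sqrt{2/m}\,D^lA_{l+1}^\top\chi^{l+1}$. Then $\nabla_{A_l}\Phi=\chi^l(g^{l-1})^\top$. A subscript $0$ denotes initialization.

Except with exponentially small probability, all initial matrices have norm $\lesssim\sqrt m$. Induction over the layers then gives, throughout the ball,

$$|g^l|+|\chi^l|\lesssim1,\qquad |z^l-z_0^l|\lesssim\varrho,\qquad |g^l-g_0^l|\lesssim\varrho/\sqrt m .$$

This proves the first claim.

Now fix $x$. The following bounds hold together with probability at least $1-C/m$. First, $|g_0^l|\asymp1$ for every $l$. Given the earlier layers, the entries of $z_0^l$ are independent Gaussians, so at most $Cm^{2/3}$ of them have modulus below $m^{-1/3}$. Consequently $D^l-D_0^l$ has at most $C\varrho^2m^{2/3}$ nonzero entries.

Next let $u^l=(A_{l+1})_0^\top\chi_0^{l+1}$. By homogeneity, its component along $g_0^l$ has norm $|\Phi(\theta_0,x)|/|g_0^l|\lesssim\sqrt{\log m}$. Given $z_0^{l+1}$ and the other layers, its orthogonal component is centred Gaussian with covariance at most $|\chi_0^{l+1}|^2I$. The entries of that component are therefore $\lesssim\sqrt{\log m}$. Hence

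$$|(D^l-D_0^l)u^l|\lesssim\varrho\, m^{1/3}\sqrt{\log m}.$$

The recursion for $\chi^l$ now gives

$$|\chi^l-\chi_0^l|\lesssim\varrho\, m^{-1/6}\sqrt{\log m}+\varrho\, m^{-1/2}+|\chi^{l+1}-\chi_0^{l+1}|.$$

Backward induction over the layers completes the proof. □
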